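# Seed Length and Communication Efficiency in Federated Learning using Zero-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order federated learning replaces the upload of a $d$-dimensional gradient by one scalar per round, with search directions that all devices generate from a shared seed. When the Hessian of the loss has a small trace norm, truly random directions make the number of rounds independent of $d$, so the total upload falls by a factor of $d$. In this paper, we ask how much of this saving survives when the seed is short, as with a shift register. We prove that, over a wide range of accuracies, an algorithm with $r$ random bits saves at most a factor $O(r+\log d)$ in function evaluations, even with exact values and a loss fixed before the seed is drawn. Conversely, a seed of $d$ times logarithmic factors recovers the full saving. The main tool is a sharp interpolation theorem: on any $n$ points, a nonnegative $L$-smooth function agrees to first order with a function whose Hessian has trace norm $O(L\log n)$ everywhere. We also give a polynomial lower bound that holds under arbitrary quantization and packet dropping.

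## I. Introduction

In federated learning (FL), devices train a common model without sharing their data [2]. The usual methods send $d$ numbers per device and per round, which is costly over a wireless uplink. Mhanna and Assaad [1] proposed a digital zero-order (ZO) method, DZOFL, in which one quantized scalar travels in each direction. The search directions are never transmitted. Their analysis takes these directions to be independent, and for implementation they suggest shift registers initialized once by a short vector.

A saving per round is a saving overall only if the number of rounds stays small. For general smooth losses that number grows linearly in $d$. The common explanation for the success of ZO training is that the Hessian has low effective rank [3], [4]. Its pointwise form, used in [5], is
$$\|\nabla^2F(\theta)\|_*\le\tau\qquad\text{for all }\theta, \tag{1}$$
where the trace norm $\|\cdot\|_*$ is the sum of the absolute eigenvalues. Dimension-free analyses rely on fresh random directions, whereas implementations generate them from seeds [3], [4], [7].

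The closest work is that of Peng, Tang and Jia [6], who prove lower bounds for deterministic ZO algorithms under a low curvature trace. As they observe, such bounds apply to a seeded run when the loss is chosen *after* the seed. This leaves open the situation of [1], where the loss is fixed first and a short seed is then drawn at random.

In this paper, we ask whether a short random seed can preserve the saving. The answer is no. The difficulty is that a hidden direction can be made orthogonal to the queries of one run, but not to those of $2^r$ runs once $2^r$ exceeds $d$. Moreover, the answers are exact real numbers, so an approximate disguise of the loss can leak arbitrarily many bits. We therefore show that any smooth loss can be replaced by one satisfying (1) without changing a single answer, for all seeds at once. The price is the logarithm of the number of points involved.

This interpolation theorem appears to be new. For the operator norm, first-order interpolation costs nothing [8], [9]. A logarithmic cost in the number of points is familiar from Lipschitz extension [10]. Our proof combines the smoothness of $\ell_\beta$ norms with logarithmic $\beta$ [11] with a trace-norm analogue of Ilmanen's insertion lemma [12], which we obtain from a stopping game of Dynkin's type [13].

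There are three consequences. First, we extend the lower bound under (1) from deterministic algorithms to all algorithms with $r$ random bits. Second, we show that DZOFL with short seeds is not dimension-free, whatever its step sizes, quantizer and channel. Third, we determine up to logarithmic factors the seed length needed for the dimension-free rate to hold at all accuracies.

## II. System Model and Proposed Algorithm

### A. System Model

There are $N$ devices with losses $F_i:\mathbb R^d\to\mathbb R$, $d\ge2$, and the objective is $F=\sum_iF_i$. Training starts at $\theta_0=0$, and $F(0)-\min F\le\Delta$. A point is *$\epsilon$-stationary* if $\|\nabla F(\theta)\|\le\epsilon$. We write
$$\kappa=\tau\Delta/\epsilon^2 .$$

In round $k$ of DZOFL, each device evaluates its loss at $\theta_k\pm\gamma_k\Phi_k$ and uploads the quantized difference. The server aggregates the packets it receives and broadcasts a scalar $Y_k$. All devices then set
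$$\theta_{k+1}=\theta_k-\alpha_kY_k\Phi_k. \tag{2}$$

Our main lower bound covers a larger class. An *$r$-bit algorithm* draws a seed from $\{0,1\}^r$ and then acts deterministically and measurably. It evaluates $F$ exactly, at adaptively chosen points, with no limit on memory or computation. Its output counts as one evaluation. When $F_i=F/N$, the links are reliable and the quantizer is deterministic, $K$ rounds of seeded DZOFL form an $r$-bit algorithm with $2K+1$ evaluations.

### B. Algorithm

For the upper bound, we use a variant of (2) with noise-free local losses and reliable links. The model moves to the better of the two queried points, as in direct search [16]. The directions come from Nisan's generator [17], as specified in Appendix C.

> **Algorithm 1: DZOFL with a long seed**
>
> **Input:** a radius $\gamma$, a horizon $K$ and a shared seed.
>
> For $k=0,\dots,K-1$:
> 1. Every device generates the discretized Gaussian vector $\Phi_k$ from the seed.
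> 2. Device $i$ uploads $F_i(\theta_k+\gamma\Phi_k)-F_i(\theta_k-\gamma\Phi_k)$, rounded to the nearest multiple of $\tau\gamma^2/N$.
> 3. The server broadcasts the sign $Y_k\in\{-1,1\}$ of the sum, with $Y_k=1$ for a zero sum.
> 4. Every device sets $\theta_{k+1}=\theta_k-\gamma Y_k\Phi_k$.
>
> **Output:** one of $\theta_0,\dots,\theta_{K-1}$, chosen uniformly.

## III. Effect of the Seed on Communication and Energy

This section interprets the bounds stated in Section IV.

### A. Communication overhead

Under (1), gradient descent needs $O(\kappa)$ rounds, so each device uploads $O(d\kappa)$ scalars. Algorithm 1 uploads only $O(\kappa)$ scalars.

With $r$ random bits, a method that queries two points per round needs
$$\Omega\!\left(\frac{d\kappa}{r+\ln d}\right)$$
rounds whenever $r+\ln d\lesssim\kappa\lesssim (r+\ln d)\,d/\ln d$. Its gain over the guarantee of gradient descent is therefore at most $O(r+\ln d)$. For a register of fixed length, the factor $d$ shrinks to a logarithm.

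### B. Convergence time and energy consumption

Each round takes at least one transmission slot and two forward passes. The same lower bound, multiplied by the cost of a round, therefore applies to the time and energy accounts of [1].

## IV. Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Assumption IV.1.** The objective $F$ is twice continuously differentiable and Lipschitz, attains its minimum, and satisfies (1) and $F(0)-\min F\le\Delta$.

With $F_i=F/N$, such a problem satisfies the assumptions on the losses in [1]. We begin with the interpolation result.

**Theorem IV.2.** Let $G:\mathbb R^d\to[0,\infty)$ have an $L$-Lipschitz gradient, $L>0$. Let $\mathcal X$ be a set of $n$ points and let $\eta>0$. There is a compactly supported $C^\infty$ function $F\ge-\eta$ such that $F=G$ and $\nabla F=\nabla G$ on $\mathcal X$, and
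$$\|\nabla^2F(\theta)\|_*\le140\,L\,(1+\ln n)\qquad\text{for all }\theta .$$
The order $\ln n$ cannot be improved for $n\le 2^d+1$.

*Proof:* See Appendix A.

An $r$-bit algorithm with $J$ evaluations can visit at most $2^rJ$ points on a given loss. It therefore cannot distinguish an $L$-smooth loss from one satisfying (1) with $\tau=O(L(1+r+\ln J))$. This leads to the main result.

**Theorem IV.3.** Let $d\ge C$ and $\kappa\ge C(r+\ln d)$. For every $r$-bit algorithm making at most
$$c\,d\,\min\left\{\frac{\kappa}{r+\ln d},\ \frac d{\ln d}\right\} \tag{3}$$
evaluations, there is an $F$ satisfying Assumption IV.1 such that, with probability at least $3/4$ over the seed, no evaluated point is $\epsilon$-stationary.

*Proof:* See Appendices B-A and B-B.

*Proof sketch:* We take a smooth loss with $T$ hidden directions, each of which costs $\Omega(d)$ evaluations to find. We run the algorithm on it with every seed and apply Theorem IV.2 to all the points visited. Every run is unchanged, and the trace norm is now $O(r+\ln d)$.

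In Theorem IV.3, the coins of a random quantizer count toward $r$. The next bound is weaker, but it counts only the bits that generate the directions.

**Theorem IV.4.** Let $\Phi_0,\dots,\Phi_{K-1}$ be determined by $r$ random bits. Suppose that
$$\kappa\ge20,\qquad K\le d/8,\qquad K(K+r)^2\le c\,d\kappa^2 .$$
There is a convex $F$ satisfying Assumption IV.1 such that, with probability at least $3/4$, the span of the directions contains no $\epsilon$-stationary point. In particular, $K$ rounds of (2) fail for every choice of the scalars $\alpha_kY_k$.

*Proof:* See Appendix B-C.

**Example IV.5.** Suppose that the server sends a new $b$-bit seed in every round. Then $r=bK$, and DZOFL still needs $\Omega(\min\{d,(d\kappa^2/b^2)^{1/3}\})$ rounds.

Finally, a seed of nearly linear length suffices.

**Theorem IV.6.** Let Assumption IV.1 hold with $\kappa\ge1$. Take $\gamma=\epsilon/(96\tau)$, and let $K$ be the least power of two that is at least $3072\kappa$. Algorithm 1 uses $O(d\log(dK)\log K)$ random bits and outputs an $\epsilon$-stationary point with probability at least $3/4$.

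*Proof:* See Appendix C.

At $\kappa=d$, Theorem IV.3 shows that succeeding within $A\kappa$ evaluations, $A\ge1$, requires $r\ge cd/A-\ln d$. The seed of Theorem IV.6 is thus optimal up to logarithmic factors. At the other end, finite-difference gradient descent is deterministic and uses $O(d\kappa)$ evaluations. Hence (3) is tight up to a factor $\ln d$ when $r=O(\ln d)$ and $\kappa\le d$.

**Remark IV.7.** The lower bounds concern the pointwise condition (1). They do not cover the stronger hypothesis that one matrix of small trace dominates the Hessian throughout a large neighborhood, as in [3], [4]. Our losses may also have descriptions of size exponential in $r$. The bounds therefore do not rule out cryptographic generators for efficiently computable losses.

## V. Conclusion

We studied the shared seed of scalar-based FL under a bound on the trace norm of the Hessian. In the worst case, the factor saved over gradient descent is limited by the seed length plus $\ln d$, and a seed nearly linear in $d$ restores the full saving. The reason is that few points cannot reveal a large trace norm. We have not determined whether (3) is tight for intermediate seed lengths, such as $r=\sqrt d$.

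## Appendix A: Interpolation with a Small Trace Norm

For a subspace $V$, let $Z_V$ be a standard Gaussian vector in $V$ and set
$$P_t^Vh(x)=\mathbb E\,h(x+\sqrt t\,Z_V).$$
Write $P_t$ when $V=\mathbb R^d$, so that $P_t=P_t^VP_t^{V^\perp}$. The generator of $P_t^V$ is $\frac12\operatorname{tr}_V\nabla^2$, where $\operatorname{tr}_V$ is the trace over $V$.

### A. A seminorm with small Hessian trace

**Lemma A.1.** Let $\mathcal A$ be a set of $m\ge1$ unit vectors, and let $\beta$ be the least even integer exceeding $2\ln m$. Define
$$\nu_\delta(z)=\Big(\delta^\beta+\sum_{a\in\mathcal A}\langle a,z\rangle^\beta\Big)^{1/\beta},\qquad\nu=\nu_0 .$$
Then $\nu$ is a seminorm with $\nu(z)\ge|\langle a,z\rangle|$ for all $a\in\mathcal A$. For $\delta>0$, the functions $\nu_\delta$ and $\nu_\delta^2$ are smooth and convex, and
$$\operatorname{tr}\nabla^2(\nu_\delta^2)\le2e\beta,\qquad\operatorname{tr}\nabla^2\nu_\delta\le e\beta/\delta .$$
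Moreover, $P_t^V(\nu^2)\le\nu^2+e\beta t$.

*Proof:* The function $\nu_\delta$ is a norm of an affine map, which gives the qualitative claims. Differentiating twice and dropping a negative semidefinite term gives
$$\nabla^2(\nu_\delta^2)\preceq2(\beta-1)\,\nu_\delta^{2-\beta}\sum_a\langle a,z\rangle^{\beta-2}aa^T .$$
By Hölder's inequality, $\sum_a\langle a,z\rangle^{\beta-2}\le m^{2/\beta}\nu_\delta^{\beta-2}\le e\,\nu_\delta^{\beta-2}$. This proves the first trace bound. The second follows from $2\nu_\delta\nabla^2\nu_\delta\preceq\nabla^2(\nu_\delta^2)$ and $\nu_\delta\ge\delta$.

By convexity, $\operatorname{tr}_V\nabla^2(\nu_\delta^2)\le2e\beta$ for every $V$. Integrating the generator and letting $\delta\to0$ gives the last claim. ∎

### B. Insertion between two obstacles

**Lemma A.2.** Let $0\le\underline G\le\overline G\le M$ be continuous functions such that, for all $t>0$ and all subspaces $V$,
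$$P_t^V\overline G\le\overline G+At,\qquad P_t^V\underline G\ge\underline G-At .$$
Then there is a $C^1$ function $H$ with $\underline G\le H\le\overline G$. It is a limit in $C^1_{\rm loc}$ of smooth functions that have values in $[0,M]$, bounded gradients, and Hessians of trace norm at most $4A$.

*Proof:* Fix $t\in(0,1)$ and put $\lambda=1-t^2$. The map
$$h\mapsto\max\{\underline G,\min\{\overline G,\lambda^2P_th\}\}$$
is a contraction on bounded Borel functions. Let $h=h_t$ be its fixed point, which lies between the obstacles. Define the finite numbers
$$a=\sup_{x,V}\,(\lambda P_t^Vh-h)(x),\qquad b=\sup_{x,V}\,(h-\lambda P_t^Vh)(x).$$

If $h(x)=\overline G(x)$, then $(\lambda P_t^Vh-h)(x)\le(P_t^V\overline G-\overline G)(x)\le At$. Otherwise $h(x)\ge\lambda^2P_th(x)$, so
$$(\lambda P_t^Vh-h)(x)\le\lambda P_t^V\big(h-\lambda P_t^{V^\perp}h\big)(x)\le\lambda b .$$

Similarly, if $h(x)=\underline G(x)$, then $(h-\lambda P_t^Vh)(x)\le At+Mt^2$. Otherwise $h(x)\le\lambda^2P_th(x)$, so
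$$(h-\lambda P_t^Vh)(x)\le\lambda P_t^V\big(\lambda P_t^{V^\perp}h-h\big)(x)\le\lambda a .$$

Since $\lambda<1$, these four cases give $\max\{a,b\}\le At+Mt^2$. Hence
$$|P_t^Vh_t-h_t|\le At+2Mt^2\qquad\text{for every }V. \tag{4}$$

Let $H$ be a weak-* limit of $h_t$ in $L^\infty$ along a sequence $t\to0$. It lies between the obstacles almost everywhere. For a test function $\varphi$, we have $(P_t^V\varphi-\varphi)/t\to\frac12\operatorname{tr}_V\nabla^2\varphi$ in $L^1$. As $P_t^V$ is symmetric, (4) yields $|\operatorname{tr}_V\nabla^2H|\le2A$ in the sense of distributions.

Every mollification of $H$ therefore satisfies this inequality at every point and for every $V$. Taking for $V$ the positive and negative eigenspaces of its Hessian bounds the trace norm by $4A$. The mollifications have uniformly bounded values and Hessians, hence uniformly bounded gradients. By the Arzelà–Ascoli theorem they converge in $C^1_{\rm loc}$ to a representative of $H$. By continuity, this representative lies between the obstacles everywhere. ∎

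### C. Proof of Theorem IV.2: Construction

By scaling, let $L=1$. For $\mathcal X=\{x_1,\dots,x_n\}$, put
$$g_j=\nabla G(x_j),\qquad\ell_j(x)=G(x_j)+\langle g_j,x-x_j\rangle .$$
Form $\mathcal A$ by normalizing the nonzero vectors among the $g_j$ and the differences $x_i-x_j$, $g_i-g_j$ with $i<j$. If there are none, take one arbitrary unit vector. Then $m\le n^2$ and $\beta\le4\ln n+2$.

Write $s_j=\nu(x-x_j)$. The choice of $\mathcal A$ gives $\|x_i-x_j\|\le\nu(x_i-x_j)\le s_i+s_j$. Together with the smoothness of $G$, it also gives
$$\begin{aligned}\ell_i(x)-\ell_j(x)&=G(x_i)-\ell_j(x_i)+\langle g_i-g_j,x-x_i\rangle\\&\le\tfrac12(s_i+s_j)^2+(s_i+s_j)s_i\le3s_i^2+3s_j^2 .\end{aligned} \tag{5}$$
Since $G\ge0$, we have $\|g_j\|^2\le2G(x_j)$. Using $|\langle g_j,x-x_j\rangle|\le\|g_j\|s_j$, we obtain
$$\ell_j+3s_j^2\ge0,\qquad\ell_j-3s_j^2\le M:=2\max_iG(x_i). \tag{6}$$

Define
$$\underline G=\max\{0,\max_j(\ell_j-3s_j^2)\},\qquad\overline G=\min\{M,\min_j(\ell_j+3s_j^2)\}.$$
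By (5) and (6), $0\le\underline G\le\overline G\le M$. At each point, apply Lemma A.1 to the term attaining the maximum or the minimum. This verifies the hypotheses of Lemma A.2 with $A=3e\beta$. The resulting function satisfies $|H-\ell_j|\le3s_j^2$, so it has the value and gradient of $G$ at every $x_j$.

Take a smooth approximant of $H$ from Lemma A.2. Near each $x_j$, correct its value and gradient by adding an affine function times a fixed bump equal to one near $x_j$, the bumps having disjoint supports. These corrections tend to zero in $C^2$ as the approximant converges.

Finally, multiply by a cutoff equal to one on a large ball containing $\mathcal X$. Values and gradients are bounded, so the additional Hessian terms vanish as the cutoff is dilated. Since $4A=12e\beta<140(1+\ln n)$, the result has all the required properties. ∎

### D. Proof of Theorem IV.2: Sharpness

Take $G(x)=\|x\|^2/2$ and $\mathcal X=\{-1,1\}^m\cup\{0\}$ in the first $m\le d$ coordinates. Suppose that $F=G$ on $\mathcal X$ and that (1) holds. Let $X$ be a uniform vertex of the cube plus an independent standard Gaussian vector in $\mathbb R^m$. Then $\mathbb EF(X)\ge m/2-\tau/2$.

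Let $\pi$ be the density of one coordinate of $X$. The function $w(x)=\pi(x)^{-1}\int_x^\infty y\,\pi(y)\,dy$ is continuous and tends to one at infinity, so it is bounded. Integration by parts gives
$$\frac{d}{ds}\mathbb EF(sX)=s\,\mathbb E\sum_{i\le m}w(X_i)\,\partial_{ii}F(sX)\le C\tau s .$$
Thus $\mathbb EF(X)\le C\tau$, and $\tau\ge cm$. ∎

## Appendix B: Lower Bounds

### A. A hard smooth loss

Linear dependence on $d$ is known for the full smooth class with exact values (see [6]). We prove the version we need for completeness. It adapts the chain of [14] and the smoothed progress indicator of [15].

**Lemma B.1.** Let $2\le T\le cd/\ln d$. There is a random function $G$, with a $C$-Lipschitz gradient and $G(0)-\inf G\le CT$, that has the following property. For every deterministic algorithm making at most $cdT$ evaluations, with probability at least $3/4$ all evaluated points satisfy $\|\nabla G\|\ge1/2$.

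*Proof:* **Construction.** Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Fix a smooth nondecreasing $B\ge0$ whose derivative has compact support and is at least $4$ on $[-1,3]$.

Let $u_1,\dots,u_T$ be a uniformly random orthonormal family. With $y_j=\langle u_j,x\rangle$ and $y_0=3$, define
$$\begin{aligned}
&\psi_i=S(y_{i-1}-2)B(y_i),&&\Theta_i=1-S\Big(\sum_{j=i}^TS(y_j-1)\Big),\\
&\omega=\|x\|^2-\sum_{j=1}^Ty_j^2S(y_j-1),&&\Gamma=S(\omega/\rho^2-1),\\
&\Psi=\sum_{i=1}^T\psi_i\Theta_i,&&W=\Psi\Gamma-\sum_{i=1}^T\psi_i,
\end{aligned}$$
and
$$G(x)=\tfrac12\|x\|^2+W(x)\big(1-S(\|x\|^2/R^2-1)\big).$$
Here $R=C_1\sqrt T$, and $\rho\ge2$ and $C_1\ge1$ are large absolute constants chosen below. The term $\Psi\Gamma$ cancels the last active link $\psi_i$ when the residual $\omega$ is large.

**Smoothness.** We use the fact that a nonnegative function $h$ with bounded Hessian satisfies $\|\nabla h\|^2\le Ch$. Applied to the inner sum of $\Theta_i$ and to $\omega$, it shows that $\Theta_i$ and $\Gamma$ have bounded gradients and Hessians, with $\|\nabla\Gamma\|\le C/\rho$.

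The term $\psi_i\Theta_i$ and its derivatives vanish unless $i-1$ is the last index with $y_{i-1}>2$. Hence $\Psi$, its gradient and its Hessian are bounded. The sum $\sum_i\psi_i$ has bounded partial derivatives and a bounded tridiagonal Hessian in $y$. It follows that
$$|W|\le CT,\qquad\|\nabla W\|\le C\sqrt T,\qquad\|\nabla^2W\|\le C,$$
with $C$ independent of $\rho$ and $C_1$. This proves the claims on smoothness and on the initial gap.

**Large gradient.** For $C_1$ large, $\|\nabla G(x)\|\ge1$ whenever $\|x\|\ge R$. Suppose now, for a contradiction, that $\|x\|<R$, $y_T\le2$ and $\|\nabla G(x)\|<1/2$. At such a point,
$$\nabla G=x-\sum_j\nabla\psi_j+\Gamma\nabla\Psi+\Psi\nabla\Gamma, \tag{7}$$
and the last term has norm at most $1/4$ for $\rho$ large.

Let $i$ be the first index with $y_i<3$, and let $l$ be the last index with $y_l>2$. Then
$$\Big\langle u_i,x-\sum_j\nabla\psi_j\Big\rangle\le y_i-B'(y_i)\le-1 .$$
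By (7), we must have $\Gamma\langle u_i,\nabla\Psi\rangle\ne0$. Since $\nabla\Psi$ lies in the span of the $u_j$ with $j\ge l$, this forces $i\ge l$ and $\Gamma>0$.

In particular, $y_j>2$ for all $j\le l$. Hence $\omega\le\|\Pi x\|^2$, where $\Pi$ projects onto the orthogonal complement of $u_1,\dots,u_l$. Among the vectors $\Pi\nabla\psi_j$, only the one with $j=l+1$ can be nonzero. Applying $\Pi$ to (7) therefore gives $\|\Pi x\|\le C$. For $\rho>C$ this implies $\Gamma=0$, a contradiction. We conclude that
$$\|\nabla G(x)\|\ge1/2\qquad\text{if }\ y_T\le2\ \text{ or }\ \|x\|\ge R. \tag{8}$$

**Information.** Let $G_i$ be the function built from $u_1,\dots,u_i$ only, with the same $\rho$ and $R$. The definitions give $G(x)=G_i(x)$ if $\|x\|\ge\sqrt2R$, and also if both of the following hold:

- (a) $y_j\le1$ for all $j>i$;
- (b) $y_i\le2$ or $\omega\ge2\rho^2$.

Suppose that (a) holds and (b) fails. Let $w$ be the projection of $x$ onto the orthogonal complement of $u_1,\dots,u_{i-1}$. Then $\|w\|^2\le\omega+y_i^2<\rho^2y_i^2$, that is,
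$$\langle u_i,w\rangle>\|w\|/\rho. \tag{9}$$

Put $q=\lfloor d/(8\rho^2)\rfloor$. Consider a simulated run with stages $i=1,\dots,T-1$, in which the $q$ queries of stage $i$ are answered by $G_i$. These queries depend only on $u_1,\dots,u_i$. By the spherical cap bound, a query of norm at most $\sqrt2R$ violates (a) with probability at most $Te^{-d/(8R^2)}$.

Given $u_1,\dots,u_{i-1}$, each answer in stage $i$ depends on $u_i$ only through $\langle u_i,w\rangle$. Orthonormalize the successive vectors $w$, adding a new orthogonal vector whenever one is dependent. By rotation invariance, the resulting $q$ coordinates of $u_i$ have the law of the first $q$ coordinates of a uniform unit vector in dimension $d-i+1\ge d/2$. Their norm has mean at most $1/(2\rho)$. By concentration on the sphere, (9) occurs during the stage with probability at most $2e^{-cd}$.

The total probability of these events is at most $d^3e^{-d/(8R^2)}+2Te^{-cd}$. This is at most $1/4$ when the constant in $T\le cd/\ln d$ is small enough. Outside these events, the simulated run is the true run, and (8) applies to all its $(T-1)q\ge cdT$ queries. ∎

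### B. Proof of Theorem IV.3: Arbitrary algorithms

Let $\Lambda=r+\ln d$ and $T=\lfloor c_1\min\{\kappa/\Lambda,d/\ln d\}\rfloor$, where $c_1$ is a small absolute constant. With suitable constants in the theorem, $T\ge2$ and the number $J\le d^2$ of evaluations is within the range of Lemma B.1.

Apply that lemma to each seed and average. This gives one fixed $G$ for which, with probability at least $3/4$ over the seed, all queries have $\|\nabla G\|\ge1/2$.

Let $\mathcal X$ consist of $0$ and all points queried on $G$ under all seeds, so that $|\mathcal X|\le2^rd^2+1$. Apply Theorem IV.2 to $G-\inf G$ with $\eta=1$, and add $\inf G$ back. We obtain a smooth function $H$, constant outside a compact set, that agrees with $G$ to first order on $\mathcal X$ and satisfies
$$\|\nabla^2H\|_*\le C_2\Lambda,\qquad H(0)-\min H\le C_3T .$$
By induction on the queries, every seed produces the same run on $H$ as on $G$, with the same gradients.

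It remains to fix the scale. Put $\ell=4C_2\Lambda\epsilon/\tau$. Carry out the argument above for the algorithm expressed in the units defined by
$$F(\theta)=4\epsilon\ell\,H(\theta/\ell).$$
Then (1) holds, and $F(0)-\min F\le16C_2C_3\Lambda T\epsilon^2/\tau\le\Delta$ for $c_1$ small. The bound $\|\nabla H\|\ge1/2$ becomes $\|\nabla F\|\ge2\epsilon$. ∎

### C. Proof of Theorem IV.4: Arbitrary scalars

Let $V_s$ be the span of the directions for seed $s$, and let $\Pi_s$ be the projection onto it. Since $\operatorname{tr}\mathbb E\Pi_s\le K$, some unit vector $u$ has $\mathbb E\|\Pi_su\|^2\le K/d$. Call $s$ *good* if $\|\Pi_su\|^2\le4K/d$. A seed is good with probability at least $3/4$.

Write $\theta=yu+w$ with $w\perp u$. For a good seed and $\theta\in V_s$, the condition $K\le d/8$ gives
$$|y|\le\sqrt{8K/d}\,\|w\|. \tag{10}$$

Project each $V_s$ onto $u^\perp$ and take a $\frac12$-net of the unit sphere of the image. Let $\mathcal A$ be the union of these nets. It has at most $2^r5^K$ elements, so $\beta\le C(K+r)$ in Lemma A.1. Also, $\nu(\theta)\ge\|w\|/2$ on every $V_s$. Define
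$$F(\theta)=2\epsilon\sqrt{b^2+(y-2b)^2}+8\epsilon\,\nu_\delta(\theta),\qquad b=\frac\Delta{5\epsilon},\quad\delta=\frac{16e\beta\epsilon}\tau .$$
This function is smooth, convex and Lipschitz. It is minimized at $2bu$, and its initial gap is at most $2\sqrt5\,\epsilon b\le\Delta$. Its Hessian has trace at most $2\epsilon/b+8e\beta\epsilon/\delta\le\tau$, because $\kappa\ge20$.

The gradients of the two terms are orthogonal. Let $\theta\in V_s$ with $s$ good.

If $\|w\|\ge2\delta$, then $\nu(\theta)\ge\delta$, and
$$\langle\nabla\nu_\delta(\theta),w\rangle=\nu(\theta)^\beta/\nu_\delta(\theta)^{\beta-1}\ge\nu(\theta)/2\ge\|w\|/4 .$$
The second term then has a gradient of norm at least $2\epsilon$.

If $\|w\|<2\delta$, then (10) and $K(K+r)^2\le cd\kappa^2$ give $|y|\le b$. The first term then has a gradient of norm at least $\sqrt2\,\epsilon$. ∎

## Appendix C: Convergence of Algorithm 1

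### A. Gaussian linearization

**Lemma C.1.** Let $Z$ be a standard Gaussian vector and let $D(Z)=F(\theta+\gamma Z)-F(\theta)-\gamma\langle\nabla F(\theta),Z\rangle$. Under Assumption IV.1, $\mathbb ED(Z)^2\le2\tau^2\gamma^4$.

*Proof:* We have
$$P_tF-F=\tfrac12\int_0^tP_s(\operatorname{tr}\nabla^2F)\,ds,\qquad\|\nabla P_sh\|\le\|h\|_\infty/\sqrt s .$$
Hence $|P_tF-F|\le\tau t/2$ and $\|\nabla P_tF-\nabla F\|\le\tau\sqrt t$.

With $t=\gamma^2$, the Hermite components of $D$ of degrees zero and one thus have squared norms at most $\tau^2\gamma^4/4$ and $\tau^2\gamma^4$. The remaining components contribute at most $\frac12\mathbb E\|\nabla^2D\|_{\rm F}^2\le\tau^2\gamma^4/2$, where $\|\cdot\|_{\rm F}\le\|\cdot\|_*$ is the Frobenius norm. ∎

### B. Proof of Theorem IV.6: Independent directions

Split the real line into $2^m$ intervals of equal Gaussian mass. Represent each interval by its endpoint nearest zero, rounded to the grid $\mathbb Z/(8d)$. For a suitable $m=O(\log d)$, this turns $md$ uniform bits into a grid vector $\Phi$ with entries $O(\sqrt m)$. It can be coupled with $Z$ so that $\mathbb E\|\Phi-Z\|^2\le1/(16d)$.

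First let the $\Phi_k$ be independent copies of $\Phi$. Fix $\theta=\theta_k$ and $g=\nabla F(\theta)$. By Lemma C.1,
$$\mathbb E\min_\pm F(\theta\pm\gamma Z)\le F(\theta)-\sqrt{2/\pi}\,\gamma\|g\|+2\tau\gamma^2 .$$
Replacing $Z$ by $\Phi$ changes either value by at most
$$\gamma\|\Phi-Z\|\big(\|g\|+\tau\gamma\|Z\|+\tau\gamma\|\Phi-Z\|\big),$$
whose mean is at most $\gamma\|g\|/4+5\tau\gamma^2/16$. The uploads have total rounding error at most $\tau\gamma^2/2$, so the chosen value exceeds the smaller one by at most this amount. Therefore
$$\mathbb E[F(\theta_{k+1})\mid\theta_k]\le F(\theta_k)-\tfrac\gamma2\|\nabla F(\theta_k)\|+3\tau\gamma^2 .$$
Summing over $k$ gives
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\theta_k)\|\le\frac{2\Delta}{\gamma K}+6\tau\gamma\le\frac\epsilon8 .$$
By Markov's inequality, the output is $\epsilon$-stationary with probability at least $7/8$.

### C. Proof of Theorem IV.6: Generated directions

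We use Nisan's theorem [17] in the following form. For $s\ge\log_2K$, an explicit generator maps $O(s\log K)$ uniform bits to $K$ blocks of $s$ bits. For every branching program that reads the blocks once, in order, and has at most $2^s$ states per layer, the acceptance probability differs by at most $2^{-s}$ from its value under independent uniform blocks. The transitions of the program may be arbitrary.

The vector $\theta_k/\gamma$ lies on the grid $(\mathbb Z/(8d))^d$ and has entries $O(K\sqrt m)$. It therefore takes at most $2^s$ values for some $s=O(d\log(dK))$, and we may take $s\ge\max\{md,3,\log_2K\}$.

For fixed losses, $\theta_{k+1}$ is a function of $\theta_k$ and the next block. For each $k$, the event $\|\nabla F(\theta_k)\|\le\epsilon$ is thus decided by such a program, and the generator changes its probability by at most $1/8$. Choosing the output index with $\log_2K$ further bits gives success probability at least $3/4$. ∎
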